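\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage[margin=1.25in]{geometry}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\AT}{\mathrm{AT}}
\newcommand{\wh}{\widehat}

\begin{document}

\title{Generalized Lee Bounds: A Short Proof of Asymptotic Normality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Semenova (2020) establishes root-$N$ asymptotic normality for a cross-fitted estimator of Lee bounds under conditional monotonicity. This paper gives a short, elementary proof for the same estimator, with any probability mass on the set where treatment does not affect selection. Each numerator moment is an untrimmed difference in outcomes adjusted by two copies of one Lipschitz trimming term. The true cutoff minimizes the conditional mean of that term, and this fact controls both the estimation bias and the misclassification bias. As in the original proof, the quantile rate is measured at the fitted trimming levels. If the rate is imposed only at fixed levels, as the original statement has it, the theorem is false. The same argument yields a first-stage condition that is necessary and sufficient.
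\end{abstract}

\section{Introduction}

When a treatment changes who is observed, comparing observed outcomes does not identify a causal effect. \citet{Lee} bounds the effect on the always-takers by trimming the treatment arm that has the higher selection rate. \citet{Sem} lets covariates decide which arm is trimmed. Her main result, Theorem 1, states that a debiased estimator of the resulting bounds is root-$N$ consistent and asymptotically normal.\footnote{Unless noted otherwise, references to \citet{Sem} are to the version dated February 24, 2023.}

The theorem has to deal with two difficulties. The cutoff is an estimated quantile at an estimated level, and it sits inside an indicator. In addition, the arm to be trimmed is itself estimated, while the two selection rates may be equal with positive probability. The original proof uses six lemmas and an imported result on cross-fitting. Its central step splits the estimation error into nine terms and cancels their leading parts by mean value expansions, using a bound on the derivative of the outcome density.

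This paper replaces that argument with one identity and one estimate. The identity (Lemma \ref{lem:hinge}) subtracts the untrimmed difference in outcomes from the moment function. What remains has the same form for either bound and either arm. It is Lipschitz in the cutoff, and its conditional mean $\varphi$ depends on the first stage only through the cutoff. The estimate (Lemma \ref{lem:error}) uses the fact that the true cutoff minimizes $\varphi$. Comparing the minimum with the value at the fitted cutoff bounds the estimation bias. Comparing it with the value at the end of the outcome range bounds the misclassification bias. No expansion in the nuisance functions and no derivative of the density is needed. The whole proof is in Appendix \ref{app:A}; its only probabilistic tools are Chebyshev's inequality, the central limit theorem and the delta method.

One hypothesis requires care. The original paper defines the mean square quantile rate at fixed levels, but its proof applies that rate at a level that varies with the covariates. I state the rate in the form in which that proof uses it. Under the fixed-level form the theorem fails (Example \ref{ex:counter}). To show that no valid case is lost, Theorem \ref{thm:iff} gives a necessary and sufficient condition on the quantile estimator.

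\paragraph{Literature review.}
The ingredients of the proof are known. Quantiles minimize expected check loss \citep{KB}, and trimmed means are the values of such minimization problems \citep{RU}. \citet{DGK} use this representation in sensitivity analysis to obtain a bias that is one-sided and of second order in the quantile error. \citet{Olma} studies the orthogonal moment for a truncated mean, and \citet{Sem} credits him with simplifying her correction term. The margin calculation is standard in classification and treatment choice \citep{MT,LvdL}, and the conditioning argument for cross-fitting is that of \citet{DML}.

The closest work is \citet{SemAgg}, which recognizes the debiased Lee moment under unconditional monotonicity as a Rockafellar--Uryasev objective evaluated at its minimizer. Lemma \ref{lem:hinge} builds on that observation. The limit theorem there rests on a margin condition suited to finitely many candidate cutoffs. Likewise, \citet{KS} work with finitely supported outcomes and a unique dual solution. \citet{JLS} use optimal transport duality to obtain one-sided validity and tightness for their own estimators, with Lee bounds under unconditional monotonicity as an example. \citet{SKK} apply the Rockafellar--Uryasev identity in a larger model without monotonicity, recover the generalized bounds as a special case, and develop cross-fitted inference. \citet{HKV} study the irregularity caused by a mass of units with no selection response and propose smoothed bounds. The present paper contributes the reduction of the original estimator, including its treatment of the boundary, to a single scalar minimization, together with the results of Section \ref{sec:rate}.

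Section \ref{sec:bounds} defines the target parameters. Section \ref{sec:moments} presents the moment functions, the estimator and the identity. Section \ref{sec:theory} contains the asymptotic results. Appendix \ref{app:A} proves the main theorem. Appendix \ref{app:B}, on which the main theorem does not depend, proves the claims about the quantile rate.

\section{Generalized Lee Bounds}
\label{sec:bounds}

The sample consists of $N$ independent copies of $W=(D,X,S,SY)$. Here $D$ is a binary treatment, $X$ is a covariate vector, and $S$ indicates that the outcome $Y$ is observed. As in the original theorem, the propensity score $\mu_d(X)=\Pr(D=d\mid X)$ is known. For $d\in\{0,1\}$, put
\[
s_d=\Pr(S=1\mid D=d,X),\qquad \delta_d=s_d-s_{1-d},\qquad p_d=\frac{s_{1-d}}{s_d},\qquad I_d=1\{\delta_d>0\}.
\]
The events $\{I_1=1\}$, $\{I_0=1\}$ and $\{\delta_1=0\}$ correspond to the sets $\mathcal X_{\mathrm{help}}$, $\mathcal X_{\mathrm{hurt}}$ and the boundary $\mathcal X_0$ of \citet{Sem}. The weights $A_d=1\{D=d\}/\mu_d(X)$ and $H_d=A_d-A_{1-d}$ satisfy
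\begin{equation}
\label{eq:weights}
\E[A_d\mid X]=1,\qquad \E[A_dS\mid X]=s_d,\qquad \E[H_d\mid X]=0,\qquad \E[H_dS\mid X]=\delta_d .
\end{equation}

Let $Q^d(u,x)$ be the $u$-quantile of $Y$ given $D=d$, $S=1$, $X=x$. This conditional distribution is continuous throughout. Where $I_d=1$, a fraction $p_d$ of the observed outcomes in arm $d$ is kept. For the bound $\star\in\{L,U\}$, the cutoff and the indicator of being kept are
\[
c_{d\star}=Q^d(u_{d\star},X),\qquad \chi_{d\star}=1\{\sigma_{d\star}Y\ge\sigma_{d\star}c_{d\star}\},
\]
with the following levels and signs.
\begin{center}
\begin{tabular}{lcccc}
\toprule
$(d,\star)$ & $(1,U)$ & $(1,L)$ & $(0,U)$ & $(0,L)$\\
\midrule
level $u_{d\star}$ & $1-p_1$ & $p_1$ & $p_0$ & $1-p_0$\\
sign $\sigma_{d\star}$ & $+1$ & $-1$ & $-1$ & $+1$\\
\bottomrule
\end{tabular}
\end{center}
Any product with a vanishing indicator is read as zero. With $m_{d\star}=(2d-1)(A_d\chi_{d\star}-A_{1-d})SY$, the target parameters are
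\begin{equation}
\label{eq:targets}
\begin{gathered}
N_\star=\E\big[I_1m_{1\star}+I_0m_{0\star}+(1-I_1-I_0)H_1SY\big],\\
\pi_{\AT}=\E\min(s_0,s_1),\qquad \beta_\star=N_\star/\pi_{\AT}.
\end{gathered}
\end{equation}

The causal assumptions of \citet{Sem} serve to interpret these quantities. Conditional independence of the treatment gives $s_d=\Pr(S(d)=1\mid X)$, where $S(d)$ is potential selection. Conditional monotonicity makes the events $\{S(1)=1\}$ and $\{S(0)=1\}$ nested given $X$. Hence $\pi_{\AT}=\Pr(S(1)=S(0)=1)$, and $\beta_L,\beta_U$ are her bounds on the average effect for this group. The limit theory concerns only the distribution of $W$ and makes no further use of these two assumptions.

\section{Debiased Moment Functions}
\label{sec:moments}

\subsection{The Moments and the Estimator}

The next two definitions restate Section 4 and Algorithm 2 of \citet{Sem} in a notation that covers the four cases together.

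\begin{definition}[Moment Functions]
\label{def:moments}
For each arm and each bound, let\footnote{For $(d,\star)=(1,U)$, the original correction has $1\{Y>c_{1U}\}$ in place of $\chi_{1U}$. The two agree almost surely, both at the true and at the cross-fitted cutoffs.}
\begin{equation}
\label{eq:gd}
g_{d\star}=m_{d\star}+(2d-1)c_{d\star}\Big\{A_{1-d}(S-s_{1-d})-A_dp_d(S-s_d)-A_dS(\chi_{d\star}-p_d)\Big\}.
\end{equation}
With $a_d=s_d+A_d(S-s_d)$, the vector $g=(g_L,g_U,g_D)'$ has coordinates
\[
g_\star=I_1g_{1\star}+I_0g_{0\star}+(1-I_1-I_0)H_1SY,\qquad g_D=I_1a_0+(1-I_1)a_1 .
\]
\end{definition}

Each of the three terms in braces has mean zero given $X$, and $\E[a_d\mid X]=s_d$. Therefore $\E g=(N_L,N_U,\pi_{\AT})'$.

\begin{definition}[Cross-Fitted Estimator]
\label{def:estimator}
Let $\rho_N=N^{-1/4}/\log N$. Split the sample at random into a fixed number $K$ of folds $J_1,\dots,J_K$ of equal size. For each $k$, fit $\wh s_d$ and $\wh Q^d$ on the data outside $J_k$. Form $\wh g_k$ by substituting these fits into the formulas above and replacing $I_d$ by
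\[
\wh I_d=1\{\wh s_d-\wh s_{1-d}\ge\rho_N\}.
\]
In particular, $\wh p_d=\wh s_{1-d}/\wh s_d$ and $\wh c_{d\star}=\wh Q^d(\wh u_{d\star},X)$. The estimators are
\[
(\wh N_L,\wh N_U,\wh\pi_{\AT})'=\frac1N\sum_{k=1}^K\sum_{i\in J_k}\wh g_k(W_i),\qquad \wh\beta_\star=\wh N_\star/\wh\pi_{\AT}.
\]
\end{definition}

The fold index is usually suppressed. Applied to a fitted function, $\E$ and the $L_2$ norm $\|\cdot\|$ integrate over a new draw of $W$ with the fit held fixed.

\subsection{A Common Trimming Term}

\begin{lemma}[Trimming Identity]
\label{lem:hinge}
For a pair $(d,\star)$, write $Z=\sigma_{d\star}Y$ and $q=\sigma_{d\star}c_{d\star}$, and let
\begin{equation}
\label{eq:T}
T_{d\star}=A_dS\,(q-Z)_+-q\,H_d\,(S-s_{1-d}),
\end{equation}
where $z_+=\max(z,0)$. Then
\begin{equation}
\label{eq:hinge}
g_U=H_1SY+I_1T_{1U}+I_0T_{0U},\qquad g_L=H_1SY-I_1T_{1L}-I_0T_{0L}.
\end{equation}
The same identities hold for $\wh g_U$ and $\wh g_L$, with $\wh I_d$, $\wh q=\sigma_{d\star}\wh c_{d\star}$ and $\wh s_{1-d}$ in place of $I_d$, $q$ and $s_{1-d}$.
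\end{lemma}

The untrimmed difference $H_1SY$ contains no unknown function. Lemma \ref{lem:hinge} thus places all first-stage error in the numerators into terms of the form \eqref{eq:T}.

\section{Asymptotic Theory}
\label{sec:theory}

\subsection{Assumptions}

\begin{assumption}[Overlap]
\label{ass:overlap}
For some $\kappa\in(0,1/2)$, the functions $s_d$ and $\mu_d$ take values in $(\kappa,1-\kappa)$.
\end{assumption}

\begin{assumption}[Margin]
\label{ass:margin}
For some $\bar B,\eta>0$, we have $\Pr(0<|\delta_1|\le t)\le\bar Bt$ whenever $0\le t\le\eta$.
\end{assumption}

\begin{assumption}[Outcome]
\label{ass:outcome}
$|Y|\le M$ almost surely. For every $d$ and $x$, the distribution of $Y$ given $D=d$, $S=1$, $X=x$ is supported on an interval, on which it has a density between constants $B_f>0$ and $C_f<\infty$.
\end{assumption}

These are Assumptions 3--5 of \citet{Sem}, without her condition on the derivative of the density. That the support is an interval is implicit there: $Q^d(u,x)$ is defined as the point where the distribution function equals $u$, and the proof applies the mean value theorem to it as a function of $u$. Assumption \ref{ass:margin} leaves $\Pr(\delta_1=0)$ unrestricted.

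\subsection{First-Stage Rate Requirements}

\begin{assumption}[First Stage]
\label{ass:rates}
For every fold, arm and bound:
\begin{enumerate}
\item[(a)] $\|\wh s_d-s_d\|_\infty=o_P(\rho_N)$, and $|\wh Q^d|\le M$ with probability tending to one.
\item[(b)] $\big\|\wh I_d\,\{\wh Q^d(\wh u_{d\star},X)-Q^d(\wh u_{d\star},X)\}\big\|=o_P(N^{-1/4})$.
\end{enumerate}
\end{assumption}

Part (a) is contained in Assumption 6 of \citet{Sem} and the definitions preceding it. Part (b) is her mean square quantile condition $q_N=o(N^{-1/4})$, measured at the levels where the estimator evaluates $\wh Q^d$. Section \ref{sec:rate} explains this choice. Her remaining rate conditions are not used.

\subsection{Main Result}

\begin{theorem}[Asymptotic Normality; Theorem 1 of \citealp{Sem}]
\label{thm:main}
Under Assumptions \ref{ass:overlap}--\ref{ass:rates},
\begin{equation}
\label{eq:clt}
\sqrt N\begin{pmatrix}\wh N_L-N_L\\ \wh N_U-N_U\\ \wh\pi_{\AT}-\pi_{\AT}\end{pmatrix}\Rightarrow\mathcal N(0,\Gamma),
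\qquad
\sqrt N\begin{pmatrix}\wh\beta_L-\beta_L\\ \wh\beta_U-\beta_U\end{pmatrix}\Rightarrow\mathcal N(0,\Pi\Gamma\Pi'),
\end{equation}
where
\[
\Gamma=\operatorname{Var}(g),\qquad \Pi=\frac1{\pi_{\AT}}\begin{pmatrix}1&0&-\beta_L\\0&1&-\beta_U\end{pmatrix}.
\]
In particular, all five estimators are consistent.
\end{theorem}

The estimator, the threshold $\rho_N$ and both covariance matrices are those of the original theorem. Its condition $\pi_{\AT}>0$ follows from overlap.

\begin{remark}[Role of the lower density bound]
The proof of Theorem \ref{thm:main} uses the interval support, the constant $B_f$ and Assumption \ref{ass:rates}(b) only to deduce $\|\wh I_d(\wh c_{d\star}-c_{d\star})\|=o_P(N^{-1/4})$. If this rate for the cutoffs is assumed directly, all three can be dropped.
\end{remark}

\subsection{Discussion of Assumption \ref{ass:rates}(b)}
\label{sec:rate}

Section 6.2 of \citet{Sem} defines $q_N$ as a bound on
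\begin{equation}
\label{eq:fixed}
\sup_{u\in\mathcal U_N}\big\|\wh Q^d(u,X)-Q^d(u,X)\big\|,\qquad \mathcal U_N=[2\rho_N/\kappa,\;1-2\rho_N/\kappa].
\end{equation}
Step 2 in the proof of her small bias lemma then bounds the mean square error at the fitted level by $q_N^2$, which is Assumption \ref{ass:rates}(b). Since the fitted level depends on $X$, this bound does not follow from \eqref{eq:fixed}. No other proof can close the gap, even for quantile estimates that are monotone in $u$.

\begin{example}[A fixed-level rate is not enough]
\label{ex:counter}
Let $X\sim U[1/4,1/2]$, $D\sim\mathrm{Bernoulli}(1/2)$ and $Y,\nu\sim U[0,1]$ be independent. Set $Y(1)=Y(0)=Y$ and $S(d)=1\{\nu\le s_d\}$, where $s_1=1/2$ and $s_0=(1-X)/2$. Take $\wh s_d=s_d$, $\wh Q^0=Q^0$ and
\[
\wh Q^1(u,x)=u+(h-|u-x|)_+,\qquad h=N^{-1/5}.
\]
Then \eqref{eq:fixed} is $O(N^{-3/10})=o(N^{-1/4})$ and the other hypotheses of the original theorem hold. Nevertheless, $\sqrt N(\wh N_U-N_U)\to\infty$ in probability.
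\end{example}

The exact requirement concerns the excess check loss of the fitted cutoffs at the true levels. Let $\ell_u(z)=uz+(-z)_+$ and
\begin{equation}
\label{eq:R}
R_{d\star}=\E\Big[I_d\wh I_dA_dS\big\{\ell_{u_{d\star}}(Y-\wh c_{d\star})-\ell_{u_{d\star}}(Y-c_{d\star})\big\}\Big].
\end{equation}

\begin{theorem}[Necessary and Sufficient Condition]
\label{thm:iff}
Under Assumptions \ref{ass:overlap}--\ref{ass:outcome} and \ref{ass:rates}(a), the conclusion \eqref{eq:clt} holds if and only if $R_{d\star}=o_P(N^{-1/2})$ for every fold, arm and bound.
\end{theorem}

Theorem \ref{thm:iff} assumes no quantile rate. It therefore covers every quantile estimator for which the original conclusion is true under the other assumptions, however $q_N$ is read. For example, a monotone estimator qualifies if the rate $o_P(N^{-1/4})$ holds with the supremum in \eqref{eq:fixed} moved inside the norm (Remark \ref{rem:sup}).

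\appendix

\section{Proofs}
\label{app:A}

\subsection{Proof for Section \ref{sec:moments}}

\begin{proof}[Proof of Lemma \ref{lem:hinge}]
Drop the subscript $d\star$ from $c$, $\chi$ and $\sigma$. Because $p_ds_d=s_{1-d}$, the braces in \eqref{eq:gd} equal $A_dS(1-\chi)-H_d(S-s_{1-d})$. Also $(A_d\chi-A_{1-d})SY=H_dSY-A_dSY(1-\chi)$. Hence
\[
(2d-1)g_{d\star}=H_dSY+A_dS(c-Y)(1-\chi)-cH_d(S-s_{1-d})=H_dSY+\sigma T_{d\star},
\]
where the last step uses $(c-Y)(1-\chi)=\sigma(q-Z)_+$. Now $(2d-1)H_d=H_1$, and $(2d-1)\sigma$ is $+1$ for the upper bound and $-1$ for the lower bound. This gives \eqref{eq:hinge}. The calculation holds for any cutoff, and $\wh p_d\wh s_d=\wh s_{1-d}$, so it applies to the fitted moments too.
\end{proof}

\subsection{Proof of the Main Result}

Write $\rho=\rho_N$, and take $N$ so large that $\rho\le\min(\kappa,\eta/2)$. For a given fold, let $\mathcal E$ be the event that $\|\wh s_d-s_d\|_\infty\le\rho/4$ and $|\wh Q^d|\le M$ for both arms. It depends only on the data outside the fold, and $\Pr(\mathcal E)\to1$ by Assumption \ref{ass:rates}(a). Constants implicit in $\lesssim$ and $O(\cdot)$ depend only on those in Assumptions \ref{ass:overlap}--\ref{ass:outcome}.

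\begin{lemma}[Bias and Variance]
\label{lem:error}
Let Assumptions \ref{ass:overlap}--\ref{ass:outcome} hold, and put $e=\max_{d,\star}\|\wh I_d(\wh c_{d\star}-c_{d\star})\|$. On $\mathcal E$, each coordinate $\Delta$ of $\wh g-g$ satisfies
\[
|\E\Delta|\lesssim e^2+\rho^2,\qquad \|\Delta\|^2\lesssim e^2+\rho .
\]
\end{lemma}

\begin{proof}
\textbf{Step 1. Misclassification.} On $\mathcal E$ we have $|\wh\delta_d-\delta_d|\le\rho/2$. Thus $\wh I_d=1$ forces $\delta_d\ge\rho/2$, and $\wh I_d=0$ forces $\delta_d\le2\rho$. It follows that $b_d=I_d-\wh I_d$ is the indicator of a subset of $\{0<\delta_d\le2\rho\}$. By Assumption \ref{ass:margin},
\begin{equation}
\label{eq:band}
\E b_d\le2\bar B\rho,\qquad 0\le\E[b_d\delta_d]\le4\bar B\rho^2 .
\end{equation}

\textbf{Step 2. Numerators.} By Lemma \ref{lem:hinge}, it is enough to fix $(d,\star)$, write $T=T_{d\star}$, and prove both bounds for
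\begin{equation}
\label{eq:split}
\wh I_d\wh T-I_dT=\wh I_d(\wh T-T)-b_dT .
\end{equation}
Both sides vanish unless $\delta_d>0$, so fix such a value of $X$. Let $F$ be the distribution function of $Z$ given $D=d$, $S=1$ and $X$, and define
\[
\varphi(t)=s_d\int(t-z)_+\,dF(z)-\delta_dt .
\]
By \eqref{eq:weights}, $\E[T\mid X]=\varphi(q)$ and $\E[\wh T\mid X]=\varphi(\wh q)$; the fit $\wh s_{1-d}$ drops out because $\E[H_d\mid X]=0$. In all four cases $F(q)=1-p_d=\delta_d/s_d$, so
\[
\varphi'(t)=s_d\{F(t)-F(q)\}.
\]
Since $F$ is nondecreasing and $C_f$-Lipschitz, $q$ minimizes $\varphi$, and
\begin{equation}
\label{eq:key}
0\le\varphi(\wh q)-\varphi(q)\le\tfrac12C_f(\wh q-q)^2,
\qquad
-M\delta_d\le\varphi(q)\le\varphi(-M)=M\delta_d .
\end{equation}
The lower bound on $\varphi(q)$ holds because the integral is nonnegative and $q\le M$. Taking expectations in \eqref{eq:split} and using \eqref{eq:band} and \eqref{eq:key},
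\begin{equation}
\label{eq:bias}
\E[\wh I_d\wh T-I_dT]=\E\big[\wh I_d\{\varphi(\wh q)-\varphi(q)\}\big]+O(\rho^2)=O(e^2+\rho^2).
\end{equation}
Next, \eqref{eq:T} gives $|T|\le3M/\kappa$ and $|\wh T-T|\le(2|\wh q-q|+M\rho)/\kappa$. By \eqref{eq:band}, the second moment of \eqref{eq:split} is $O(e^2+\rho)$.

\textbf{Step 3. Denominator.} We have
\[
\wh g_D-g_D=\wh I_1(\wh a_0-a_0)+(1-\wh I_1)(\wh a_1-a_1)+b_1(a_1-a_0).
\]
The difference $\wh a_d-a_d=(1-A_d)(\wh s_d-s_d)$ has mean zero given $X$ and is at most $\rho/\kappa$ in absolute value. The last term has mean $\E[b_1\delta_1]$ and second moment $O(\E b_1)$. Both bounds follow from \eqref{eq:band}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix a fold $J_k$. On $\mathcal E$, wherever $\wh I_d=1$, both $p_d$ and $\wh p_d$ lie in $(0,1)$ and
\[
|\wh u_{d\star}-u_{d\star}|=|\wh p_d-p_d|=\frac{|(\wh s_{1-d}-s_{1-d})-\wh p_d(\wh s_d-s_d)|}{s_d}\le\frac\rho\kappa .
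\]
By Assumption \ref{ass:outcome}, $Q^d(\cdot,x)$ is Lipschitz with constant $1/B_f$. The triangle inequality and Assumption \ref{ass:rates}(b) give
\[
e\le o_P(N^{-1/4})+\rho/(\kappa B_f)=o_P(N^{-1/4}).
\]

Let $\Delta$ be a coordinate of $\wh g_k-g$. Given the split and the data outside $J_k$, the variables $\Delta(W_i)$, $i\in J_k$, are i.i.d. On $\mathcal E$, Lemma \ref{lem:error} bounds the conditional second moment of $N^{-1/2}\sum_{i\in J_k}\Delta(W_i)$ by
\[
N(\E\Delta)^2+\|\Delta\|^2\lesssim N(e^2+\rho^2)^2+e^2+\rho=o_P(1).
\]
By Chebyshev's inequality, the conditional probability that this normalized sum exceeds a given $\varepsilon>0$ in absolute value is $o_P(1)$. By bounded convergence, the unconditional probability tends to zero. Adding over the $K$ folds,
\[
\sqrt N\big\{(\wh N_L,\wh N_U,\wh\pi_{\AT})'-\E g\big\}=\frac1{\sqrt N}\sum_{i=1}^N\{g(W_i)-\E g\}+o_P(1).
\]
As $g$ is bounded, the central limit theorem gives the first limit in \eqref{eq:clt}. The map $(x,y,z)\mapsto(x/z,y/z)$ has derivative $\Pi$ at $\E g$, where $\pi_{\AT}\ge\kappa$. The delta method gives the second limit.
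\end{proof}

\section{The Quantile Rate}
\label{app:B}

\begin{proof}[Proof of Theorem \ref{thm:iff}]
Keep the notation of Appendix \ref{app:A}.

\textbf{Step 1. The excess loss controls $e$.} Work on $\mathcal E$. Up to a term free of $t$, the function $\varphi(t)$ equals $s_d\int\ell_{1-p_d}(z-t)\,dF(z)$. Since $\ell_{1-u}(-z)=\ell_u(z)$, in all four cases
\[
R_{d\star}=\E\big[\wh I_d\{\varphi(\wh q)-\varphi(q)\}\big]\ge0 .
\]
Where $\wh I_d=1$, we have $F(q)\ge\delta_d\ge\rho/2$ and $1-F(q)=p_d\ge\kappa\ge\rho$. Let $|t|\le M$, so that $|t-q|\le2M$. Either $t$ lies in the support of $F$, or $F(t)\in\{0,1\}$. In both cases
\[
|F(t)-F(q)|\ge\min\{B_f|t-q|,\,\rho/2\}\gtrsim\rho\,|t-q| .
\]
Integrating $\varphi'$ from $q$ to $\wh q$ gives $\varphi(\wh q)-\varphi(q)\gtrsim\rho(\wh q-q)^2$. Therefore
\begin{equation}
\label{eq:eR}
e^2\lesssim\rho^{-1}\max_{d,\star}R_{d\star}.
\end{equation}

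\textbf{Step 2. Expansion.} Let $G_\star=N^{-1/2}\sum_{i=1}^N\{g_\star(W_i)-N_\star\}$. Let $V_\star$ be $\sqrt N/K$ times the sum of $R_{d\star}$ over arms and folds. It is nonnegative because the true cutoff minimizes the conditional check loss. By Lemma \ref{lem:hinge}, the first equality in \eqref{eq:bias}, and $\sqrt N\rho^2\to0$,
\begin{equation}
\label{eq:expansion}
\sqrt N(\wh N_U-N_U)=G_U+V_U+\zeta_U,\qquad \sqrt N(\wh N_L-N_L)=G_L-V_L+\zeta_L .
\end{equation}
Here $\zeta_\star$ is, up to $o_P(1)$, the sum over folds of $N^{-1/2}\sum_{i\in J_k}\{\Delta(W_i)-\E\Delta\}$ with $\Delta=\wh g_\star-g_\star$. By Lemma \ref{lem:error}, each fold contributes a term whose conditional variance is $O(e^2+\rho)$ on $\mathcal E$. Since $e\le2M$ there, $\zeta_\star=O_P(1)$ always. If $V_L$ and $V_U$ are $O_P(1)$, then \eqref{eq:eR} gives $e^2=O_P(N^{-1/4}\log N)$, and hence $\zeta_\star=o_P(1)$.

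\textbf{Step 3. Sufficiency.} If $V_L$ and $V_U$ are $o_P(1)$, Step 2 gives $\sqrt N(\wh N_\star-N_\star)=G_\star+o_P(1)$. The bounds for the denominator in Lemma \ref{lem:error} do not involve $e$, so its linear representation is unchanged. The proof ends as for Theorem \ref{thm:main}.

\textbf{Step 4. Necessity.} Suppose \eqref{eq:clt} holds. By \eqref{eq:expansion}, $V_L$ and $V_U$ are $O_P(1)$, so $\zeta_\star=o_P(1)$. Thus $G_U+V_U$ and $G_U$ have the same limit law, and
\[
\E\frac{V_U}{1+(|G_U|+V_U)^2}\le\E\big[\arctan(G_U+V_U)-\arctan G_U\big]\to0,
\]
where these expectations are over the whole sample. The denominator on the left is $O_P(1)$, so $V_U=o_P(1)$. The same argument with $-G_L$ gives $V_L=o_P(1)$. Each $R_{d\star}$ is nonnegative, so each is $o_P(N^{-1/2})$.
\end{proof}

\begin{proof}[Verification of Example \ref{ex:counter}]
Treatment is randomized and $S(1)\ge S(0)$. Overlap holds with $\kappa=1/5$, and the margin condition holds because $\delta_1=X/2\ge1/8$. The outcome density is constant on $[0,1]$, so $Q^d(u,x)=u$. Once $h\le1/2$, the fit $\wh Q^1$ takes values in $[0,1]$. It is nondecreasing in $u$, and for each fixed $u$,
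\[
\|\wh Q^1(u,X)-u\|^2\le4\int_{-h}^{h}(h-|v|)^2\,dv=\tfrac83N^{-3/5}.
\]
This gives the stated mean square rate, and with it consistency in $L_1$.

For large $N$ we have $\wh I_1=1$ and $\wh u_{1U}=u_{1U}=X$. Hence $c_{1U}=X$ and $\wh c_{1U}=X+h$, so that $R_{1U}=\frac12\int_0^hv\,dv=h^2/4$. In \eqref{eq:expansion}, $V_U=N^{1/10}/4$, while $G_U+\zeta_U=O_P(1)$.
\end{proof}

\begin{remark}[Supremum inside the norm]
\label{rem:sup}
Let Assumptions \ref{ass:overlap}--\ref{ass:outcome} and \ref{ass:rates}(a) hold. Suppose that $\wh Q^d$ is nondecreasing in $u$ and
\[
\Big\|\sup_{u\in\mathcal U_N}|\wh Q^d(u,X)-Q^d(u,X)|\Big\|=o_P(N^{-1/4}).
\]
Then \eqref{eq:clt} holds, although a fitted level may fall just outside $\mathcal U_N$. To see this, let $\widetilde q$ be the signed cutoff obtained by rounding the fitted level into $\mathcal U_N$, a device used in the November 2021 version of \citet{Sem}. Rounding moves the level by at most $2\rho/\kappa$, so $\|\wh I_d(\widetilde q-q)\|=o_P(N^{-1/4})$ as in the proof of Theorem \ref{thm:main}. On $\mathcal E$ and for large $N$, rounding occurs only where $1-\wh p_d<2\rho/\kappa$. There $\delta_d\lesssim\rho$ and $\wh q\le\widetilde q$, so $\varphi'\ge-\delta_d$ gives $\varphi(\wh q)\le\varphi(\widetilde q)+2M\delta_d$. By \eqref{eq:key} and Assumption \ref{ass:margin},
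\[
R_{d\star}\lesssim\|\wh I_d(\widetilde q-q)\|^2+\rho^2=o_P(N^{-1/2}),
\]
and Theorem \ref{thm:iff} applies.
\end{remark}

\end{document}
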